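# THE PRICE IN SIGNAL STRENGTH OF BREAKING THE SQUARE-ROOT BOTTLENECK WITH THE GROUP LASSO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Average-case guarantees for the group Lasso draw the non-zero groups and their directions at random and leave their norms free. This paper asks whether those norms matter once they are above the noise. For the real Lasso they do not. For groups of size two or more they do, and enlarging some groups can destroy support recovery. For $s$ groups of size $d$, noise level $\sigma$, block coherences $\mu_B,\mu_I$ and the usual regularization level $\lambda$, we show that the minimum group norm that guarantees exact recovery is, up to constants,
$$\lambda+\lambda s\mu_B(\mu_I+\sqrt s\,\mu_B)+\sigma\sqrt{ds\mu_B}.$$
The last two terms are necessary along the whole regularization path, even when all norms are within a factor of two of each other. For fixed $d$, they are necessary on every redundant dictionary of polynomial size with orthonormal blocks and coherence of optimal order. The last term cannot be avoided by applying any other even convex penalty to the groups.

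*Index Terms*— Group Lasso, complex Lasso, support recovery, block coherence, lower bounds.

## 1. INTRODUCTION

Coherence conditions are easy to check, but in the worst case they certify recovery only up to a sparsity of about the square root of the number of measurements. The usual way past this "square-root bottleneck" is to make the signal random. We study that approach for the model
$$y=X\beta^*+w. \tag{1}$$
Here $X=[X_1\cdots X_G]\in\mathbb R^{n\times p}$ is a fixed dictionary with unit-norm columns, and $X_g$ has $d_g$ columns. Only $s$ blocks $\beta_g^*$ are non-zero, and $w\sim\mathcal N(0,\sigma^2I)$ is independent of $\beta^*$. The non-zero blocks are to be identified by the group Lasso
$$\widehat\beta\in\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\sum_{g=1}^G\lambda_g\|\beta_g\|. \tag{2}$$

For singleton groups, Candès and Plan [3] showed that a random support and random signs are enough. The magnitudes must exceed a multiple of $\sigma\sqrt{\log p}$ and are otherwise arbitrary. Kadkhodaie Elyaderani et al. [1] gave an analogue for groups, with independent directions in place of signs and again with no assumption on the law of the norms. We ask whether this freedom is still harmless. Can a stronger signal be harder to recover, and how strong must the groups be before their norms stop mattering?

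### 1.1. Related works

The signal model of [1] comes from Bajwa et al. [4], who extended Tropp's theory of random subdictionaries [5] to blocks. For bounded group sizes, the guarantees of [1] and of its full-length version [2] require norms of order $\sigma s$ when $s\ge\log p$. The gap with [3] is pointed out in [2]. We know of no earlier lower bound in this model that grows polynomially with $s$.

The difficulty is that estimated directions, unlike estimated signs, do not equal the true ones. Obozinski et al. [6] bound this perturbation in norm, and [1, 2] follow them. The perturbation vanishes in the asymptotic and small-noise analyses of [7, 8]. Basu et al. [9] avoid it by imposing irrepresentability for all directions, which coherence certifies only for $s\mu_B\lesssim1$.

The complex Lasso is a group Lasso with $d_g=2$. A complex version of the Candès–Plan theorem, for uniform phases and otherwise unrestricted amplitudes, is stated in [10, Theorem 15]. Our results show that such an extension is false if the amplitudes may depend on the phases. Our simplest example is related to the classical bias of Huber's location estimator under asymmetric contamination [11].

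### 1.2. Our Contributions

We determine the required strength up to constants, with no logarithmic gap. The sufficient condition improves the order $\sigma s$ of [1, 2] to at most $\sigma\sqrt{s+\log p}$ for bounded groups. The matching converse shows that, at the signal strength of [3], the group Lasso remains subject to the square-root bottleneck up to a logarithm. We then show that this holds for every even convex penalty applied group by group.

We use the primal-dual witness method [12]. The new step is a second-order expansion of the noise average of the dual vector, which yields both the guarantee and its converse.

### 1.3. Organization

Section 2 states and discusses the results. Section 3 proves them, with three lemmata deferred to its end. Section 4 concludes.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $X_S$ for the blocks indexed by $S$. Let $H_{gh}$ be the $(g,h)$ block of $X^TX-I$, and set
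$$\mu=\mu_B=\max_{g\ne h}\|H_{gh}\|,\qquad \mu_I=\max_g\|H_{gg}\|,\qquad \rho=\sqrt{\mu_I^2+s\mu^2}.$$
Let $d=\max_gd_g$ and $\ell=d+\log p$. We write $\lambda_g=\lambda\omega_g$, where the fixed weights satisfy $\max_g\omega_g=1$ and $\omega:=\min_g\omega_g>0$.

The group-level support of $\beta^*$ is $S$. For $g\in S$ we write $\beta_g^*=b_gu_g$ with $b_g>0$ and $\|u_g\|=1$, and we put $P_g=I-u_gu_g^T$. The positive constants $c,C$ may change from line to line.

## 2. RECOVERY GUARANTEES AND THEIR LIMITS

We assume the following about the signal.

- $M_1$: $S$ is uniform over the subsets of $\{1,\dots,G\}$ of size $s$.
- $M_2$: Given $S$, the directions $u_g$ are independent and $\mathbb Eu_g=0$.

As in [1], the norms $b_g$ may depend on the support and the directions. In place of $\mathbb Eu_g=0$, the model of [1] asks that each entry have a fair sign. The example at the end of this section shows that fair signs alone are not sufficient. The signals in Theorems 2.2 and 2.4 have symmetric directions, so they satisfy both versions of the model.

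The condition on the dictionary is
$$A_1(c):\qquad \mu_I\le c,\qquad s\|X\|^2\le cG,\qquad s\mu^2\ell\le c\,\omega^2 .$$

**Theorem 2.1.** *There are absolute constants $c_0,C_0$ with the following property. Assume $M_1$, $M_2$, $A_1(c_0)$ and*
$$A_2:\quad\lambda_g\ge4\sigma\big(\sqrt{d_g}+\sqrt{\log(pG)}\big)\ \text{ for all }g,$$
$$A_3:\quad\min_{g\in S}b_g\ge b:=C_0\Big(\lambda+\frac{\lambda s\mu\rho}{\omega}+\sigma\sqrt{\frac{ds\mu}{\omega}}\Big).$$
*Then, with probability at least $1-C_0/p$, problem (2) has a unique solution, its group-level support is $S$, and $\|\widehat\beta_g-\beta_g^*\|\le2\lambda_g$ for every $g\in S$.*

The tuning of [1] satisfies $A_2$ with $\omega^2=\min_gd_g/d$. The dictionary and sparsity conditions of [1] imply $A_1$ up to the values of the constants. The error bound above no longer involves the total size of the active groups.

With equal weights and $\lambda\asymp\sigma\sqrt\ell$, condition $A_3$ asks for the usual noise floor $\sigma\sqrt\ell$ plus
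$$b^\star:=\sigma\sqrt\ell\,s\mu\rho+\sigma\sqrt{ds\mu}. \tag{3}$$
We show that $b^\star$ is necessary whenever the coherences reflect typical correlations and not merely one exceptional pair.

To make this precise, draw $u_g\sim\nu_g$ independently for all $g$, where each $\nu_g$ is a law on the unit sphere invariant under $u\mapsto-u$. Given a group $j$ and a unit vector $v\in\mathbb R^{d_j}$, put $a_j=0$ and $a_g=X_g^TX_jv$ for $g\ne j$. Define
$$\alpha_{gh}=\langle a_g,P_gH_{gh}u_h\rangle,\qquad \gamma_g=-\frac{d_g-1}{d}\langle a_g,u_g\rangle .$$
We call $(X,\nu)$ *$\kappa$-saturated* if $\min_gd_g\ge\kappa d$, $p\le\mu^{-1/\kappa}$, and some pair $(j,v)$ satisfies
$$\sum_g\mathbb E\gamma_g^2\ge\kappa G\mu^2,\qquad\sum_{g\ne h}\mathbb E\alpha_{gh}^2\ge\kappa G^2\mu^4,\qquad\sum_g\mathbb E\alpha_{gg}^2\ge\kappa G\mu^2\mu_I^2. \tag{4}$$
Each inequality says that the trivial upper bound is attained up to the factor $\kappa$.

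**Theorem 2.2.** *For each $\kappa\in(0,1]$ there are $c_\kappa,C_\kappa>0$ with the following property. Suppose that $(X,\nu)$ is $\kappa$-saturated, $\omega\ge\kappa$, $A_1(c_\kappa)$ holds, and*
$$C_\kappa\sigma\sqrt\ell\le b\le c_\kappa b^\star. \tag{5}$$
*Then there is a signal satisfying $M_1$ and $M_2$, with $u_g\sim\nu_g$ and all $b_g\in[b,2b]$, such that the following holds with probability at least $1-s/G-C_\kappa/p$: there is no $\lambda>0$ for which (2) has a solution with group-level support $S$.*

In particular, choosing $\lambda$ from the data does not help. The theorem applies to the following dictionaries.

**Proposition 2.3.** *The following pairs are $\kappa$-saturated.*

*(i) Any dictionary with blocks of equal size $d\ge2$, $\mu_I=0$, $\mu\le\Lambda/\sqrt n$, $2n\le p\le n^\Lambda$ and $n\ge\Lambda^4$, with uniform directions. Here $\kappa$ depends only on $d$ and $\Lambda$.*

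*(ii) The dictionary of [1], formed by the DCT basis in singletons and the identity basis in blocks of size $d\ge2$, with uniform directions and $n$ large. Here $\kappa$ depends only on $d$.*

*(iii) The dictionary $[I_N\ \ U]\otimes\big(I_d+\mu_I(e_1e_2^T+e_2e_1^T)\big)^{1/2}$, where $U$ is a normalized Hadamard matrix, $N\ge4$, $2\le d\le N$ and $0\le\mu_I\le1/2$. The directions are $\pm e_1$ on the first $N$ groups and $\pm e_2$ on the others. Here $\kappa$ is an absolute constant.*

By (iii), the quantity (3) is sharp in $s$, $d$, $\mu_B$ and $\mu_I$ simultaneously. Thus a small but fixed intra-block coherence already costs a strength of order $\lambda s\mu_B$.

In cases (i) and (ii), with $d$ and $\Lambda$ fixed, the required strength has three regimes. The first is the noise floor, which is present even for orthonormal dictionaries.

| Number of groups | Order of the required $\min_g b_g/\sigma$ |
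|---|---|
| $s\lesssim\sqrt n\log n$ | $\sqrt{\log n}$ |
| $\sqrt n\log n\lesssim s\lesssim n^{3/4}/\sqrt{\log n}$ | $s^{1/2}n^{-1/4}$ |
| $n^{3/4}/\sqrt{\log n}\lesssim s\le cn/\log n$ | $s^{3/2}\sqrt{\log n}/n$ |

For the real Lasso the first value is valid throughout [3]. Case (i) includes the complex Lasso with independent uniform phases on the spike–Fourier dictionary and on unions of mutually unbiased bases.

One might hope to do better with another penalty. Consider spikes together with one constant atom,
$$X^\circ=[I_N\ \ N^{-1/2}\mathbf 1]\otimes I_d ,$$
for which $\mu=N^{-1/2}$, $\mu_I=0$ and $\|X^\circ\|^2=2$.

**Theorem 2.4.** *Let $X=X^\circ$, $d\ge2$, $s\le N/2$ and $b\ge\sigma\sqrt d$. Let $R:\mathbb R^d\to\mathbb R$ be even and convex, possibly depending on $N,s,\sigma,b$. There is a signal satisfying $M_1$ and $M_2$, with i.i.d. non-zero blocks of norm at least $b$, such that $\frac12\|y-X\beta\|^2+\sum_gR(\beta_g)$ has a minimizer with group-level support $S$ with probability at most*
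$$\frac sN+e^{-cN}+C\Big(\frac{b}{\sigma\sqrt{ds\mu}}\Big)^4,$$
*where $c,C$ are absolute constants.*

This covers the Lasso, the sparse group Lasso and all $\ell_1/\ell_q$ penalties. The obstruction is not information-theoretic. When the constant group is inactive, thresholding $\|y_g\|$ finds $S$ with high probability as soon as $b\ge C\sigma\sqrt\ell$.

**Example.** Take $X^\circ$ with $d=2$, equality in $A_2$, and $N\to\infty$ with $\sqrt N\log N\ll s\ll N/\log N$. Condition on a support that omits the constant group. Let $\psi$ be the projection onto the disc of radius $\lambda$, and put $Z=\mu\sum_{g\le N}\psi(y_g)$.

If $\|Z\|<\lambda$, the solution of (2) is block soft thresholding of $y$. In general, the coefficient $\vartheta$ of the constant group satisfies $\|\mu\sum_g\psi(y_g-\mu\vartheta)\|\le\lambda$. The left side is 1-Lipschitz in $\vartheta$, so $\|\vartheta\|\ge\|Z\|-\lambda$.

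For independent blocks, $\mathbb E\|Z-\mathbb EZ\|^2\le2\sigma^2+s\mu^2\lambda^2=o(\lambda^2)$. For a unit vector $e$ and $r\ge2\lambda$, formula (14) below gives
$$\mathbb E\psi(re+w_g)=\lambda\big(1-\sigma^2/(2r^2)+O(\sigma^3/r^3)\big)e.$$
Each of the following therefore holds with probability tending to one.

- If the blocks are $\pm3\lambda e$ with fair signs, then $\mathbb EZ=0$ and the support is recovered.
- If the positive blocks are then doubled, $\|\mathbb EZ\|\sim s\mu\sigma^2/(48\lambda)\gg\lambda$. Since $\|\widehat\beta_g\|\le\|y_g\|+\mu\|\vartheta\|$ for $g\le N$, the spurious group is the *largest* block of $\widehat\beta$. Thresholding $\widehat\beta$ cannot repair the error.
- If the directions are $(4,-3)/5$ and $(-3,4)/5$ with equal probability, every entry has a fair sign, yet $\|\mathbb EZ\|\asymp\lambda s\mu$. Recovery fails however large the common norm is. So [1, Theorem 2.1] needs a centering assumption such as the one in $M_2$.

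## 3. PROOFS

We use two standard concentration facts.

**(G)** A centered $L$-Lipschitz function of $w$ with values in $\mathbb R^k$ has mean squared norm at most $kL^2\sigma^2$. Its norm exceeds $L\sigma(\sqrt k+t)$ with probability at most $e^{-t^2/2}$. These are the Gaussian Poincaré and concentration inequalities [13].

**(T)** A convex $L$-Lipschitz function of independent random vectors, each of norm at most one, is within $CL\sqrt{\log p}$ of its mean with probability at least $1-p^{-3}$. This is Talagrand's inequality in its form for vector coordinates [14].

### 3.1. The witness

Write $\beta=\beta_S^*$ and $u=(u_g)_{g\in S}$, and let $\Omega$ multiply block $g$ by $\omega_g$. Put
$$\Gamma=X_S^TX_S,\qquad H=\Gamma-I,\qquad K=\Gamma^{-1}-I,\qquad\Pi=I-X_S\Gamma^{-1}X_S^T .$$
For each group $k$, let $B_k$ be $X_k^TX_S$, with the block $X_k^TX_k$ replaced by zero if $k\in S$. Let $A_k=B_k\Gamma^{-1}$, and set
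$$\theta=\sqrt{s\mu^2\ell},\qquad\Psi=\frac{\lambda s\mu\rho}{b}+\frac{s\mu d\sigma^2}{b^2}.$$

In the proofs of Theorems 2.1 and 2.2 we have $\min_gb_g\ge b\ge\sigma\sqrt d$. We fix $M\ge1$, consider $0<\lambda\le Mb$, and take $\delta>0$ with $M\delta$ below a small absolute constant. If the constant in $A_1$ is small enough in terms of $\delta$, then with probability at least $1-C/p$,
$$\|H\|\le\delta,\qquad\max_k\|A_k\Omega u\|\le C\theta,\qquad\max_{g\in S}\|(H\Omega u)_g\|\le\delta,\qquad\|H\Omega u\|\le\sqrt s\rho+C\sqrt\ell. \tag{6}$$

The first bound is Lemma 3.1. It gives $\|K\|\le2\delta$ and $\|A_k\|\le2\|B_k\|\le2\sqrt s\mu$. Given $S$, any matrix $B$ with at most $d$ rows satisfies $\mathbb E\|B\Omega u\|^2\le d\|B\|^2$ by $M_2$. Applying (T) with $B=A_k$ and $B=B_g$ gives the second bound and $\|(H\Omega u)_g\|\le\mu_I+C\theta\le\delta$. The last bound follows from (T) and $\mathbb E\|H\Omega u\|^2\le\sum_{g,h\in S}\|H_{gh}\|^2\le s\rho^2$.

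Condition on a signal satisfying (6), and write $\mathbb E_w$ for the average over the noise. Let $\tau=\min(\lambda,b/2)$ and $\phi_g(x)=x/\max(\|x\|,\omega_g\tau)$. Define $q=q_\lambda$ by
$$q_g=\lambda_g\phi_g(x_g),\qquad x=\beta+\Gamma^{-1}X_S^Tw-Kq. \tag{7}$$
The map $\lambda_g\phi_g$ is $\lambda/\tau$ times the projection onto a ball. It is $2M$-Lipschitz in $x$ and 1-Lipschitz in $\lambda$. Since $2M\|K\|\le1/2$, the contraction principle gives a unique solution of (7). This solution depends on $w$ only through $X_S^Tw$, is $6M$-Lipschitz in $w$, and satisfies
$$\|q_\lambda-q_{\lambda'}\|\le2\sqrt s\,|\lambda-\lambda'|. \tag{8}$$

Put $\check\beta=x-q$. Then
$$\check\beta-\beta=\Gamma^{-1}(X_S^Tw-q),\qquad X_k^T(y-X_S\check\beta)=X_k^T\Pi w+A_kq\quad(k\notin S). \tag{9}$$
This pair is linked to (2) in two ways.

- **(W1)** If $\lambda\le b/2$, then $q_g$ is the projection of $x_g$ onto the ball of radius $\lambda_g$, so $q_g\in\lambda_g\partial\|\check\beta_g\|$. Hence $\check\beta$ solves (2) restricted to $S$.
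- **(W2)** If (2) has a solution $\widehat\beta$ with support $S$, then $\widehat\beta_S=\check\beta$. Indeed, let $\widehat q_g=\lambda_g\widehat\beta_g/\|\widehat\beta_g\|$ and $\widehat x=\widehat\beta_S+\widehat q$. The optimality conditions and $\|\widehat x_g\|>\lambda_g\ge\omega_g\tau$ show that $(\widehat x,\widehat q)$ solves (7).

Finally, Lemma 3.2 gives
$$\mathbb E_wq=\lambda\Omega(u+V+r),\qquad V_g=\frac{\lambda}{b_g}P_g(H\Omega u)_g-\frac{(d_g-1)\sigma^2}{2b_g^2}u_g. \tag{10}$$
With $\epsilon=M\delta+\sigma\sqrt d/b$, that lemma and (6) give
$$\sqrt s\mu\|V\|\le\Psi+CM\theta,\qquad\sqrt s\mu\|r\|\le C\epsilon(\Psi+CM\theta). \tag{11}$$
The first term of $V_g$ is a tilt caused by correlations among the active columns. The second is the shortening of a noisy unit vector under averaging. Both depend on $b_g$, and both vanish when $d_g=1$.

### 3.2. Proof of Theorem 2.1

Take $M=1$. By (G), with probability at least $1-C/p$, every group $k$ satisfies
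$$\max\big(\|X_k^Tw\|,\|X_k^T\Pi w\|\big)\le\lambda_k/2,\qquad\|A_kX_S^Tw\|+\|A_k(q-\mathbb E_wq)\|\le C\sigma\theta .$$
Combining this with (6), (10), (11) and $\sigma\le\lambda$, we get
$$\|A_kq\|+\|A_kX_S^Tw\|\le C\lambda(\theta+\Psi)\le\lambda\omega/5 .$$
The last step holds for small $c_0$ and large $C_0$, since $\theta\le\sqrt{c_0}\,\omega$ and $\Psi\le2\omega/C_0$.

By (9), $\|X_k^T(y-X_S\check\beta)\|\le0.7\lambda_k$ for all $k\notin S$. Together with (W1), this shows that $\check\beta$, extended by zero, solves (2). All solutions have the same residual, so the strict inequality forces them to vanish outside $S$. Invertibility of $\Gamma$ then gives uniqueness.

For $g\in S$, the first identity in (9) gives
$$X_g^TX_g(\check\beta_g-\beta_g)=X_g^Tw-q_g-A_g(X_S^Tw-q).$$
Hence $\|\check\beta_g-\beta_g\|\le1.7\lambda_g/(1-\mu_I)\le2\lambda_g<b_g$, and in particular $\check\beta_g\ne0$. ∎

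### 3.3. Proof of Theorem 2.2

Constants may now depend on $\kappa$. Take $M=4/\kappa$. Conditions (5) and $A_1$ imply $s\mu\ge1$, and hence $p\le s^{1/\kappa}$. They also imply $b\le2\sigma\sqrt{s\ell}$.

Set $b_g=b/t_g$, with the $t_g\in[1/2,1]$ of Lemma 3.3. Let $T$ be a uniformly random set of $s$ groups outside $S$. With probability at least $1-s/G-C/p$, all of the following hold:

- the group $j$ of (4) is not in $S$;
- the bounds (6) and the conclusion of Lemma 3.3 are valid;
- the Gram matrix of $X_{S\cup T}$ is within $\delta$ of $I$ (by Lemma 3.1).

We condition on such a signal and such a set $T$.

*Large $\lambda$.* Suppose that a solution has support $S$, and define $\widehat q$ as in (W2). Then $\widehat\beta_S=\beta+\Gamma^{-1}X_S^Tw-\Gamma^{-1}\widehat q$ and $\langle\widehat q,\widehat\beta_S\rangle\ge0$. Therefore
$$\kappa\lambda\sqrt s\le\|\widehat q\|\le\|\Gamma\|\,\|\beta+\Gamma^{-1}X_S^Tw\|.$$
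By (G) and (5), the right side is at most $4b\sqrt s$ with probability at least $1-1/p$. On this event all $\lambda>Mb$ are excluded.

*Reduction to a grid.* Let $\lambda_0=c_2\sigma\sqrt\ell$, with $c_2\le1$ to be chosen. Cover $(0,Mb]$ by a grid of mesh at most $\lambda_0/\sqrt s$ that contains $Mb$ and has at most $Cs$ points. By (8), rounding $\lambda$ up to the grid changes $A_kq_\lambda$ by at most $4\sqrt s\mu\lambda_0\le\lambda_0$. By (W2) and (9), recovery anywhere in $(0,Mb]$ thus implies that some grid point $\lambda$ satisfies
$$\max_{k\notin S}\|X_k^T\Pi w+A_kq_\lambda\|\le2\max(\lambda,\lambda_0). \tag{12}$$
It suffices to show that (12) has probability at most $Cp^{-2}$ at each grid point.

*Grid points $\lambda\le\lambda_0$.* The Gaussian vector $X_T^T\Pi w$ is independent of $q_\lambda$. Its covariance is $\sigma^2$ times a Schur complement of the Gram matrix of $X_{S\cup T}$, so it is at least $\sigma^2I/2$. Split off an independent $\mathcal N(0,\sigma^2I/2)$ component and condition on everything else. The Gaussian measure of a ball is largest when the ball is centered, so the probability of (12) is at most
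$$\prod_{k\in T}\Pr\big(\chi^2_{d_k}\le8c_2^2\ell\big).$$
We have $\ell\le(d_k+\log s)/\kappa$. For small $c_2$, each factor is at most $1-\frac12s^{-1/2}$. This follows from the median of $\chi^2_{d_k}$ when $d_k\ge\log s$, and from the tail of one coordinate otherwise. The product is therefore at most $e^{-\sqrt s/2}\le Cp^{-2}$.

*Grid points $\lambda>\lambda_0$.* Let $a=(a_g)_{g\in S}$. Then $\|a\|\le\sqrt s\mu$ and $\langle v,A_jq\rangle=\langle a,(I+K)q\rangle$. In the notation of Lemma 3.3,
$$\langle a,\Omega V\rangle=\frac\lambda b\sum_{g\in S}t_g\bar\alpha_g+\frac{d\sigma^2}{2b^2}\sum_{g\in S}t_g^2\bar\gamma_g\ge\frac{c_1}2\Psi-C\theta .$$
Using (6), (10) and (11), we obtain
$$\mathbb E_w\langle v,X_j^T\Pi w+A_jq\rangle\ge\lambda\big((c_1/2-C\epsilon)\Psi-C\theta\big). \tag{13}$$
Choose $\delta$ small and $C_\kappa$ large, so that $C\epsilon\le c_1/4$. By (G), the variable in (13) is within $C\sigma\sqrt{\log p}\le C\lambda/c_2$ of its mean with probability at least $1-p^{-2}$.

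By (5), one of the two terms of $b^\star$ is at least $b/(2c_\kappa)$. Since $\lambda>\lambda_0$, this gives $\Psi\ge c_2/(2c_\kappa)$. Choosing $c_\kappa$ last and small enough makes the variable larger than $2\lambda$, so (12) fails. ∎

### 3.4. Proof of Proposition 2.3

The conditions on $d_g$ and $p$ are immediate in each case, so we check (4).

(i) For $u$ uniform on the sphere, $P=I-uu^T$ and $d\ge2$,
$$\mathbb E[Paa^TP]=\Big(1-\frac2d\Big)aa^T+\frac{\|a\|^2I+2aa^T}{d(d+2)}\succeq\frac{\|a\|^2I}{d(d+2)}.$$
Thus $\mathbb E\alpha_{gh}^2\ge\|a_g\|^2\|H_{gh}\|_F^2/(d^2(d+2))$ for $g\ne h$. Let $r_g=\sum_h\|H_{gh}\|_F^2$. Then
$$\sum_gr_g=\|XX^T\|_F^2-p\ge\frac{p^2}{n}-p\ge\frac{G^2d^2\mu^2}{2\Lambda^2}.$$
The average of $\|a_g\|^2$ over uniform $j$ and $v$ is $r_g/(Gd)$. By Cauchy–Schwarz, some pair $(j,v)$ therefore has
$$\sum_{g\ne h}\mathbb E\alpha_{gh}^2\ge\frac{\sum_gr_g^2}{Gd^3(d+2)}\ge\frac{G^2\mu^4}{8\Lambda^4}.$$
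As $\alpha_{gh}^2\le\mu^2\|a_g\|^2$, this pair also has $\sum_g\|a_g\|^2\ge G\mu^2/(8\Lambda^4)$. The first inequality of (4) follows from $\mathbb E\gamma_g^2\ge\|a_g\|^2/(4d)$. The third is trivial.

(ii) Here $\mu_I=0$, $\mu^2\le4d/n$ and $G\le2n$. Let $j$ be the constant DCT column. Each of the $n/d$ identity blocks has $\|a_g\|^2=d/n$ and $\mathbb E\gamma_g^2\ge1/(4n)$. Since the DCT is an orthonormal basis, each also has $\sum_h\mathbb E\alpha_{gh}^2=\mathbb E\|P_ga_g\|^2=(d-1)/n$. Summing over these blocks gives (4).

(iii) Here $\mu=(1+\mu_I)/\sqrt N$. Take any $j>N$ and $v=(e_1+e_2)/\sqrt2$. For $g\le N<h$ we have $a_g=\pm\mu v$. Hence $\gamma_g^2\ge\mu^2/8$, $\alpha_{gh}^2=\mu^2/(2N)$ and $\alpha_{gg}^2=\mu^2\mu_I^2/2$. ∎

### 3.5. Proof of Theorem 2.4

Assume without loss of generality that $R(0)=0$. Let $D=\partial R(0)$, and let $h_D$ be its support function. The map $\psi=\mathrm{id}-\mathrm{prox}_R$ is odd and 1-Lipschitz, and it is the gradient of the Moreau envelope of $R$.

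At a cost of $s/N$ in probability, condition on a support that omits the constant group. If a minimizer has support $S$, the optimality conditions give
$$w_g\in D\ \ (g\le N,\ g\notin S),\qquad Z:=\mu\sum_{g\in S}\psi(y_g)+\mu\sum_{g\le N,\,g\notin S}w_g\in D .$$
If $h_D(e)<\sigma$ for some unit vector $e$, the first requirement has probability at most $0.85^{N/2}$. We may therefore assume that $h_D\ge\sigma$ on the sphere.

For a unit vector $e$, define
$$R^\infty(e)=\lim_{t\to\infty}R(te)/t\in[h_D(e),\infty],\qquad F_e(t)=\mathbb E\langle e,\psi(te+w_1)\rangle .$$
The conjugates of $R$ and of its Moreau envelope have the same domain, so the two functions have the same recession function $R^\infty$. Hence $\langle e,\psi(x+te)\rangle$ increases to $R^\infty(e)$ for every $x$. By monotone convergence, $F_e$ increases from $F_e(0)=0$ to $R^\infty(e)$.

We claim that some $e$ satisfies $F_e(b)\le(1-\eta)R^\infty(e)$, where $\eta=d\sigma^2/(4\pi b^2)$. This is clear if $R^\infty$ takes the value $\infty$. Otherwise draw $e$ uniformly, and let $x=be+w_1$ and $\widehat x=x/\|x\|$. Then $\widehat x$ is uniform and independent of $\|x\|$. Given $x$, the density of $e$ is proportional to $\exp(b\langle e,x\rangle/\sigma^2)$, so $\mathbb E[e\mid x]=k(\|x\|)\widehat x$ with $k\ge0$. Consequently,
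$$\mathbb EF_e(b)=\mathbb E\big[k(\|x\|)\langle\widehat x,\psi(x)\rangle\big]\le\mathbb Ek(\|x\|)\;\mathbb ER^\infty(\widehat x)=\mathbb E\langle e,\widehat x\rangle\;\mathbb ER^\infty(e).$$
With $P=I-ee^T$, Cauchy–Schwarz gives
$$1-\mathbb E\langle e,\widehat x\rangle\ge\frac12\,\mathbb E\frac{\|Pw_1\|^2}{\|x\|^2}\ge\frac{(\mathbb E\|Pw_1\|)^2}{2\,\mathbb E\|x\|^2}\ge\frac{(d-1)\sigma^2}{\pi(b^2+d\sigma^2)}\ge\eta .$$
This proves the claim.

Fix such an $e$. Take $b'\ge b$ so large that $L=F_e(b')$ satisfies $L\ge h_D(e)/2$ and $F_e(b)\le(1-\eta/2)L$. Let the active blocks be $b'e$ or $-be$, independently and with equal probability. Then
$$\mathbb E\langle e,Z\rangle\ge s\mu\eta L/4,\qquad\operatorname{Var}\langle e,Z\rangle\le\sigma^2+s\mu^2L^2\le5L^2 .$$
However, $Z\in D$ requires $\langle e,Z\rangle\le2L$. By Chebyshev's inequality this has probability at most $320/(s\mu\eta)^2$, the bound being trivial when $s\mu\eta<16$. ∎

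### 3.6. Useful Lemmata

The first lemma is a variant of results in [4, 5]. We prove it in the form that we need.

**Lemma 3.1.** *Let $0<\delta\le1/2$. Suppose that $\mu_I$, $k\|X\|^2/G$ and $k\mu^2\log p$ are sufficiently small in terms of $\delta$. Then the Gram matrix of $k$ distinct, uniformly chosen blocks is within $\delta$ of $I$ with probability at least $1-1/p$.*

*Proof.* Reveal the indices $g_1,\dots,g_k$ in order. Let $Z_i$ be $X$ with all blocks other than $g_1,\dots,g_{i-1}$ set to zero, and let
$$Y_i=Z_i^TX_{g_i}X_{g_i}^TZ_i\,\mathbf 1\{\|Z_i\|^2\le2\}.$$
Then $0\preceq Y_i\preceq k\mu^2I$. Since $k\le G/2$, the conditional mean given the past satisfies $\mathbb E_{i-1}Y_i\preceq(4\|X\|^2/G)I$.

The matrix Freedman inequality [15] concerns symmetric $p\times p$ martingale differences $D_i\preceq LI$ with $\|\sum_i\mathbb E_{i-1}D_i^2\|\le\varsigma^2$. It states that
$$\Pr\Big(\lambda_{\max}\Big(\sum_iD_i\Big)\ge t\Big)\le p\exp\Big(-\frac{t^2}{2\varsigma^2+2Lt/3}\Big).$$
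Apply it to $D_i=Y_i-\mathbb E_{i-1}Y_i$, with $L=\varsigma^2=k\mu^2$ and $t=\delta^2/32$. We obtain $\|\sum_iY_i\|\le\delta^2/16$ with probability at least $1-1/p$.

On this event, suppose that the first $i$ indicators equal one. Let $J$ be the strictly upper block-triangular part of the Gram matrix of the first $i$ blocks. Then $\|JJ^T\|=\|Y_1+\dots+Y_i\|\le\delta^2/16$. That Gram matrix is therefore within $\mu_I+\delta/2\le\delta$ of $I$, and the next indicator also equals one. Induction completes the proof. ∎

The next lemma is the expansion behind Theorems 2.1 and 2.2.

**Lemma 3.2.** *In the setting of Section 3.1, assume (6). Write $\mathbb E_wq=\lambda\Omega m$, define $V$ by (10), and set*
$$\mathcal E=\frac{\lambda\|H\Omega u\|}{b}+\frac{\sqrt s\,d\sigma^2}{b^2}.$$
*Then $\|V\|\le\mathcal E$ and $\|m-u-V\|\le C\epsilon\mathcal E$, with $C$ absolute.*

*Proof.* The first bound is immediate. For the second, let
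$$Q_g(\xi)=-\tfrac12\|P_g\xi\|^2u_g-\langle u_g,\xi\rangle P_g\xi .$$
For every $\xi\in\mathbb R^{d_g}$,
$$\Big\|\phi_g(\beta_g+\xi)-u_g-\frac{P_g\xi}{b_g}-\frac{Q_g(\xi)}{b_g^2}\Big\|\le C\frac{\|\xi\|^3}{b_g^3}. \tag{14}$$
For $\|\xi\|\le b_g/2$ this is Taylor's formula for $x/\|x\|$, because $\tau\le b_g/2$. For larger $\xi$, each term on the left is separately bounded by the right side.

Write the vector in (7) as $x=\beta+f+\zeta$, where $f=-\lambda K\Omega m$ does not depend on $w$ and $\mathbb E_w\zeta=0$. Let $\zeta^0=\Gamma^{-1/2}X_S^Tw\sim\mathcal N(0,\sigma^2I)$. The difference
$$\zeta-\zeta^0=(\Gamma^{-1/2}-I)\zeta^0-K(q-\mathbb E_wq)$$
is centered and $CM\delta$-Lipschitz in $w$. By (G),
$$\mathbb E_w\|\zeta_g-\zeta_g^0\|^2\le C(M\delta)^2d\sigma^2,\qquad\mathbb E_w\|\zeta_g\|^3\le C(d\sigma^2)^{3/2}.$$
By Cauchy–Schwarz, $\mathbb E_wQ_g(\zeta_g)$ is then within $CM\delta d\sigma^2$ of $\mathbb E_wQ_g(\zeta_g^0)=-\frac12(d_g-1)\sigma^2u_g$.

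With $t=\|f_g\|/b$, it follows that
$$\Big\|m_g-u_g-\frac{P_gf_g}{b_g}+\frac{(d_g-1)\sigma^2}{2b_g^2}u_g\Big\|\le C\min(t,t^2)+C\epsilon\frac{d\sigma^2}{b^2}. \tag{15}$$
For $t\le1$, average (14) at $\xi=f_g+\zeta_g$ and note that the cross terms in $Q_g$ have mean zero. For $t>1$, the left side is at most $3+t$.

Since $-K=H+KH$, we can write $f=f^0+f^1$, where
$$f^0=\lambda H\Omega u,\qquad f^1=Kf^0-\lambda K\Omega(m-u).$$
By (6), $\|f_g^0\|\le M\delta b$ and $\|f^1\|/b\le2\delta\mathcal E+2M\delta\|m-u\|$. Considering which of $\|f^0_g\|$ and $\|f^1_g\|$ is larger, we find
$$\min(t,t^2)\le\frac{4\|f_g^0\|^2}{b^2}+\frac{2\|f_g^1\|}{b}\le\frac{4M\delta\|f_g^0\|+2\|f_g^1\|}{b}.$$
Replace $f_g$ by $f_g^0$ on the left of (15), at a further cost of $\|f^1_g\|/b$, and take the Euclidean norm over $g$. This gives
$$\|m-u-V\|\le C\epsilon\mathcal E+CM\delta\|m-u\|.$$
Finally, use $\|m-u\|\le\mathcal E+\|m-u-V\|$ and $CM\delta\le1/2$. ∎

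The last lemma chooses the norms so that both parts of $V$ push the same inactive group in the same direction, for all $\lambda$ at once.

**Lemma 3.3.** *Under the hypotheses of Theorem 2.2, let $\bar\alpha_g=\omega_g\sum_{h\in S}\omega_h\alpha_{gh}$ and $\bar\gamma_g=\omega_g\gamma_g$. There are $c_1=c_1(\kappa)>0$ and random variables $t_g\in\{\frac12,\frac34,1\}$, generated from $(S,u)$ independently of $w$, such that with probability at least $1-C/p$,*
$$\sum_{g\in S}t_g\bar\alpha_g\ge c_1s\mu\rho-C\theta,\qquad\sum_{g\in S}t_g^2\bar\gamma_g\ge c_1s\mu-C\theta .$$

*Proof.* The points $(t,t^2)$ for $t=\frac12,\frac34,1$ form a non-degenerate triangle. Let $(m_1,m_2)$ be its centroid. For a small absolute $c_3>0$, we can therefore draw the $t_g$ independently given $(S,u)$, with
$$\mathbb Et_g=m_1+c_3\operatorname{sign}\bar\alpha_g,\qquad\mathbb Et_g^2=m_2+c_3\operatorname{sign}\bar\gamma_g .$$
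The conditional means of the two sums are then
$$m_1\sum_g\bar\alpha_g+c_3\sum_g|\bar\alpha_g|\qquad\text{and}\qquad m_2\sum_g\bar\gamma_g+c_3\sum_g|\bar\gamma_g|. \tag{16}$$

Let $W_1=\sum_{g,h\in S}\alpha_{gh}^2$ and $W_2=\sum_{g\in S}\gamma_g^2$. By (4), $\mathbb EW_1\ge\kappa s\mu^2\rho^2/2$ and $\mathbb EW_2\ge\kappa s\mu^2$. Changing one index or one direction changes $W_1$ by at most $2\mu^2\rho^2$ and $W_2$ by at most $\mu^2$. Apply the bounded differences inequality [16], first to the sample $S$ drawn without replacement and then to the directions. Since $p\le s^{1/\kappa}$, we get
$$W_1\ge\kappa s\mu^2\rho^2/4,\qquad W_2\ge\kappa s\mu^2/2 \tag{17}$$
with probability at least $1-4e^{-c\kappa^2s}\ge1-C/p$.

Now condition on $S$ and on the pairs $\{u_g,-u_g\}$. These determine $W_1$, $W_2$ and each $P_g$. We may assume (17) and, by Lemma 3.1, that $\|H\|\le1$. By symmetry, the remaining randomness in $u$ is a vector of independent fair signs. Since $\bar\alpha_g=\omega_g\langle P_ga_g,(H\Omega u)_g\rangle$, the vector $\bar\alpha$ is a linear function of these signs with operator norm at most $\mu$. The same is true of $\bar\gamma$.

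The standard deviations $\varsigma_g$ of the $\bar\alpha_g$ satisfy $\varsigma_g\le\mu\rho$ and $\sum_g\varsigma_g^2\ge\kappa^4W_1$. Khintchine's inequality and $|\gamma_g|\le\mu$ give
$$\mathbb E\sum_g|\bar\alpha_g|\ge\frac{\kappa^4W_1}{\sqrt2\,\mu\rho},\qquad\sum_g|\bar\gamma_g|\ge\frac{\kappa W_2}{\mu}.$$
So the two expressions in (16) have means at least $c_1s\mu\rho$ and $c_1s\mu$. They are convex and $2\sqrt s\mu$-Lipschitz in the signs. By (T), they are within $C\theta$ of their means with probability at least $1-C/p$.

Lastly, $\|\bar\alpha\|$ and $\|\bar\gamma\|$ are at most $\sqrt s\mu$. Applying (T) to $(t_g)$ and to $(t_g^2)$ shows that the two sums in the statement are within $C\theta$ of (16), again with probability at least $1-C/p$. ∎

## 4. CONCLUSION

Random supports and directions let the group Lasso pass the square-root bottleneck, but when the norms are unrestricted it needs the additional strength (3). The reason is that, in dimension two or more, the mean estimated direction of a group depends on its norm. Our lower bounds use dependence between norms and directions, so they do not apply when the two are independent. We have not determined whether a different convex penalty can reduce the term $\sigma\sqrt\ell\,s\mu\rho$.
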